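\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigP}[1]{\left(#1\right)}
\def\eps{\varepsilon}
\def\ind{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\mG{\mathcal{G}}
\def\mE{\mathcal{E}}
\def\Reg{\mathrm{Reg}}
\def\hstar{{h^\star}}
\def\gstar{{\gamma^\star}}

\begin{document}
\title{Multiarmed Bandits With Expert Advice and Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the tradeoff between memory and regret for multiarmed bandits with expert advice. For $K$ arms, $N$ experts and $T$ rounds, and for any memory size $S$ between $\mathrm{polylog}(NT)$ and $N$ bits, we give an algorithm with expected regret $\tilde{O}\bigP{\sqrt{\frac{\min\{K,S\}N}{S}T}}$ against an oblivious adversary. We prove a nearly matching lower bound, which holds even if the learner sees the advice of every expert in every round. The rate is the one Kale obtained for a learner with unlimited memory that may consult only $S$ experts per round.
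\end{abstract}

\section{Introduction}

A learner plays for $T$ rounds with $K \geq 2$ arms and $N \geq 2$ experts. Before the game starts, an adversary fixes a loss vector $\ell_t \in [0,1]^K$ for each round $t$, and a distribution $\xi_t^h$ over the arms for each round $t$ and expert $h$. In round $t$ the learner may look at the advice $\xi_t^h$ of any experts it likes. It then pulls an arm $A_t$ and is told $\ell_t(A_t)$. It aims to minimize the expectation of
\[ \text{Regret}_T\ :=\ \sum_{t=1}^T \ell_t(A_t) - \min_{h} \sum_{t=1}^T \xi_t^h \cdot \ell_t. \]
This is the adversarial contextual bandit problem with a finite policy class. The EXP4 algorithm~\citep{ACFS} has regret $O(\sqrt{KT\log N})$, but it stores a weight for each expert. We ask what regret is possible when only $S$ bits can be carried from one round to the next.

Two neighboring questions have been answered. With full feedback the optimal regret is $\tilde{\Theta}(\sqrt{NT/S})$. The lower bound is due to Srinivas et al.~\citep{SWXZ}, and the upper bound to Peng and Rubinstein~\citep{PR}, following Peng and Zhang~\citep{PZ}. Peng and Rubinstein leave bandit feedback aside, and ask for the tradeoff when the experts have additional structure or the losses have short descriptions. For ordinary $N$-armed bandits, after the work in \citep{XZ,BGWWZ,BCC}, Xing et al.~\citep{XWHGS} obtained regret $\tilde{O}(\sqrt{NT})$ with polylogarithmic memory.

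To our knowledge, the tradeoff for bandits with expert advice has remained open. Treating experts as arms gives $\tilde{O}(\sqrt{NT})$, however few the arms and however large the memory. Adding uniform exploration to a full-feedback algorithm gives a rate of $T^{2/3}$. The available lower bounds are of order $\sqrt{NT/S}$ and $\sqrt{\min\{K,N\}T}$, up to logarithms. We show that for $\mathrm{polylog}(NT) \leq S \leq N$ the optimal regret is
\begin{equation} \label{eq:rate}
\tilde{\Theta}\bigP{\min\left\{T,\ \sqrt{\frac{\min\{K,S\}\,N}{S}\,T}\right\}},
\end{equation}
where the tilde hides factors polylogarithmic in $K$, $N$ and $T$. This improves both sides polynomially. For example, when $K = N^{1/3}$, $S = N^{2/3}$ and $T = N^2$, the earlier bounds were $N^{1/6}\sqrt{T}$ and $N^{1/2}\sqrt{T}$, and the answer is $N^{1/3}\sqrt{T}$.

Up to logarithms, then, bandit feedback multiplies the regret by $\sqrt{\min\{K,S\}}$, and $K$ bits of memory are no better than polylogarithmically many. For long horizons we also prove the lower bound for an explicit policy class whose contexts have only $O(\log K \log(NK))$ bits.

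The rate (\ref{eq:rate}), and the starting point of both proofs, come from the work of Kale~\citep{Kale} on a different restriction. There, memory is free but only $M$ experts may be consulted per round, and the optimal regret is $\tilde{\Theta}(\sqrt{\min\{K,M\}NT/M})$. Kale's algorithm splits the experts into groups of size $M$ and importance-weights by the pair (group, arm), so that a whole group costs as much as $\min\{K,M\}$ arms. His lower bound uses random advice, and a balls-into-bins estimate limits the number of experts that one pull can test. Neither result concerns memory: the algorithm stores $N$ weights, and the lower bound depends on most of the advice being unseen. We use his estimator to make groups evolve independently of each other, which lets a knockout tournament decide which groups to forget. For the lower bound we apply a weighted balls-into-bins estimate, with weights determined by the contents of the memory.

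\section{Preliminaries}

An algorithm \emph{uses $S$ bits} if its state between rounds takes at most $2^S$ values. It knows $K$, $N$, $T$ and the current round, and it may be randomized. Computation within a round is unrestricted. Our algorithm makes no real use of this freedom, since it only samples and does arithmetic on its stored numbers and on the advice of a few experts.

We write $\ind[\cdot]$ for an indicator and $\|\cdot\|$ for the Euclidean norm. In Sections~\ref{sec:alg} and~\ref{sec:analysis} we assume $T = 2^d$ with $d \geq 1$, which can be arranged by appending rounds with zero losses. The \emph{dyadic intervals} are the sets $\{i2^k+1, \ldots, (i+1)2^k\} \subseteq \{1, \ldots, T\}$. They form a binary tree with $D := d+1$ layers and fewer than $2T$ nodes. We write a dyadic interval as $I = \{b_I+1, \ldots, e_I\}$.

Fix an integer $M$ with $1 \leq M \leq N$. As in \citep{Kale}, split the experts into $R := \lceil N/M \rceil$ groups $B_1, \ldots, B_R$ of size at most $M$, and put $K' := \min\{K,M\}$. Let
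\[ L := 2D, \qquad c := \frac{1}{3DL}, \qquad H := \ln(2T^4/\delta), \]
where $\delta$ is the largest power of two that is at most $1/(8MLT)$. Then $H = O(\log(MT))$ and $H \geq \max\{D, \ln(3T), \ln(2/\delta)\}$. We assume $HR \leq T$, since otherwise our regret bound is trivial. Let $J$ be the least integer with $(1-c)^J \leq 1/T$, so that $J = O(D^3)$. For $0 \leq j \leq J$ define
\[ \rho_j\ :=\ \frac{c(1-c)^{J-j}}{1-(1-c)^J}, \qquad \eta_j\ :=\ \sqrt{\frac{\rho_j HR}{D^3K'T}}. \]
Note that $\rho_1 + \cdots + \rho_J = 1$, and that $\rho_j \geq c/T$ for $j \geq 1$.

\section{Algorithm} \label{sec:alg}

The algorithm has levels $0, 1, \ldots, J$. In round $t$, level $j$ has a randomized rule for pulling an arm, whose distribution we denote by $\pi_t^j$. Level $0$ always pulls arm $1$. Each higher level tries to remove a $c$ fraction of the regret of the level below it.

\paragraph{Trials.} A \emph{trial} of level $j \geq 1$ consists of a group $B$ and a weight $w(h)$ for each $h \in B \cup \{0\}$. The symbol $0$ stands for deferring to level $j-1$. Initially $w(0) = 1$ and $w(h) = \delta$ for $h \in B$. Let $W := \sum_{h \in B \cup \{0\}} w(h)$ and $q := w/W$. The \emph{score} of the trial is $\ln W$. To \emph{execute} the trial in round $t$, draw $h \sim q$. If $h = 0$, play $\pi_t^{j-1}$. Otherwise pull an arm drawn from $\xi_t^h$.

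\paragraph{The tournament.} Each level $j \geq 1$ runs its own tournament. At the start of each dyadic interval $I$ it creates a trial $\tau_I$ with group $B_{\gamma_I}$, where $\gamma_I$ is drawn uniformly from $\{1, \ldots, R\}$. At the end of $I$ it holds a contest among $\tau_I$ and the champions of the two children of $I$, if $I$ has children. The contestant with the highest current score becomes the \emph{champion} of $I$ and keeps its weights. The others are erased. Ties are broken by a fixed rule, and intervals that end together are processed from shortest to longest.

The trials alive in round $t$ are therefore the $\tau_I$ with $t \in I$, and the champions of the left siblings of these intervals. We keep them in $L$ \emph{slots}, two for each layer of the tree: one for $\tau_I$, and one for the champion of the left sibling of $I$. The second slot is empty if $I$ has no left sibling. The slot that a trial $\tau_I$ occupies in round $t$, if it is still alive, depends only on $I$ and $t$.

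To play $\pi_t^j$, choose one of the $L$ slots of level $j$ uniformly and execute its trial. If the slot is empty, play $\pi_t^{j-1}$.

\paragraph{One round.} Assign round $t$ to a level $j \in \{1, \ldots, J\}$ drawn with probability $\rho_j$, and toss a fair coin. On heads, play $\pi_t^{j-1}$. On tails, play $\pi_t^j$.

Next form loss estimates for every level $j \geq 1$. All trials of level $j$ share the estimate
\[ Y_t^0\ :=\ \frac{2\ell_t(A_t)}{\rho_j}\, \ind[\text{round $t$ is assigned to level $j$ and the coin is heads}]. \]
Call a trial of level $j$ \emph{active} if the round is assigned to level $j$, the coin is tails, the trial's slot is chosen, and the trial draws some $h \neq 0$. The probability that it is active and pulls arm $a$ is $\frac{\rho_j}{2L}p(a)$, where $p(a) := \sum_{h \in B} q(h)\xi_t^h(a)$. The trial uses Kale's estimator
\[ Y_t^h\ :=\ \frac{\xi_t^h(A_t)\,\ell_t(A_t)}{\frac{\rho_j}{2L}\,p(A_t)} \qquad (h \in B) \]
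if it is active, and $Y_t^h := 0$ otherwise. In particular, a level learns nothing from a round in which a higher level defers to it.

Finally, every live trial of every level $j$ computes
\[ v(h)\ :=\ w(h)\,\frac{1+\eta_j Y_t^0}{1+\eta_j Y_t^h} \quad (h \in B \cup \{0\}), \qquad V\ :=\ \sum_{h \in B \cup \{0\}} v(h). \]
Its new weight $w'(h)$ is $v(h) + \delta V$, rounded up to $\log_2(1/\delta)+2$ significant bits. Thus
\begin{equation} \label{eq:update}
v(h) + \delta V\ \leq\ w'(h)\ \leq\ v(h) + 2\delta V.
\end{equation}
At most one trial draws a real expert in any round, so the advice of at most $M$ experts is needed.

Several ingredients have precedents. The term $\delta V$ is the fixed-share device of \citep{HW}. Putting almost all the initial weight on a baseline goes back at least to \citep{EKMW}. The one-sided concentration of $\ln(1+\eta Y)$ is used in \citep{Neu,SAAC}. Pools of experts are merged on a dyadic schedule in \citep{PR}, and gains over a baseline drive the algorithm of \citep{AFKKST}. The closest precedent for our levels is \citep{XWHGS}, where exploration is charged to a recursive copy of the learner run on a fraction of the rounds.

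\section{Analysis} \label{sec:analysis}

Let $\hstar \in B_\gstar$ be a best expert, and let $\ell_t^\star := \xi_t^\hstar \cdot \ell_t$. Define the regret of level $j$ as
\[ \Reg_j\ :=\ \E \sum_{t=1}^T (\pi_t^j \cdot \ell_t - \ell_t^\star). \]
Until Section~\ref{sec:levels} we fix a level $j \geq 1$, consider only its trials, and write $\rho = \rho_j$ and $\eta = \eta_j$.

We represent the randomness by independent variables: the group indices of all trials of all levels, and one seed per round. The seed determines the level, the coin and the slots chosen in that round, and supplies uniform variables for the remaining draws. Let $\E_t$ denote expectation given all group indices and the seeds of rounds before $t$.

Let $\mG$ be the $\sigma$-field generated by all the seeds and by the group indices of the levels below $j$. A level receives nonzero estimates only in rounds assigned to it, and no higher level is consulted in those rounds. Hence $\pi_t^{j-1}$ and $Y_t^0$ are $\mG$-measurable.

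The slot of $\tau_I$ depends only on $I$ and $t$. So, while $\tau_I$ is alive, its weights are determined by $\gamma_I$, the seeds and the estimates $Y_t^0$. The other trials of level $j$ affect only the time at which it is erased. We can therefore define the \emph{virtual trial} $(I,\gamma)$ as the run of $\tau_I$ with $\gamma_I = \gamma$, on the same seeds, continued to round $T$ as though it won every contest. Let $Z_{I,\gamma}(t)$ be its score after round $t$, with $Z_{I,\gamma}(b_I)$ its initial score. These scores are $\mG$-measurable, and the real trial $\tau_I$ has score $Z_{I,\gamma_I}(t)$ for as long as it lives.

We begin with three lemmas on estimates and scores. The first records the moments of the estimates. Its last inequality is Kale's variance bound, applied to a single group.

\begin{Lem} \label{lem:moments}
We have $\E_t[Y_t^0] = \pi_t^{j-1} \cdot \ell_t$, $\E_t[(Y_t^0)^2] \leq 2/\rho$ and $1+\eta Y_t^0 \leq 3T$. For a real or virtual trial with group $B$ and distribution $q$ in round $t$,
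\[ \E_t[Y_t^h] = \xi_t^h \cdot \ell_t \quad (h \in B), \qquad \E_t\Big[\sum_{h \in B} q(h)(Y_t^h)^2\Big]\ \leq\ \frac{2LK'}{\rho}. \]
\end{Lem}
\begin{proof}
The event in the definition of $Y_t^0$ has probability $\rho/2$, and on it $A_t \sim \pi_t^{j-1}$. This gives the first two claims. From $HR \leq T$, $\rho \geq c/T$ and $D \geq 2$ we get $\eta/\rho \leq (D^3\rho)^{-1/2} \leq \sqrt{3T}$. Hence $1 + \eta Y_t^0 \leq 1 + 2\sqrt{3T} \leq 3T$.

All weights are positive, so $p(a) > 0$ whenever $\xi_t^h(a) > 0$. It follows that $Y_t^h$ is unbiased. Finally,
\[ \E_t\Big[\sum_{h \in B} q(h)(Y_t^h)^2\Big]\ \leq\ \frac{2L}{\rho} \sum_{a:\, p(a) > 0}\ \sum_{h \in B} \frac{q(h)\xi_t^h(a)^2}{p(a)}. \]
The double sum is at most $K$ because $\xi_t^h(a) \leq 1$. It is at most $M$ because $q(h)\xi_t^h(a) \leq p(a)$.
\end{proof}

The \emph{final score} of a real trial is its score when it is erased, or after round $T$ if it is never erased. Let $\Phi$ be the sum of the final scores of all trials of level $j$. The next lemma says that high scores mean a real improvement over level $j-1$.

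\begin{Lem} \label{lem:paid}
$\E[\Phi] \leq 1 + \eta L(\Reg_{j-1} - \Reg_j) + 2\eta^2L^2K'T/\rho$.
\end{Lem}
\begin{proof}
Let $\zeta := 4M\delta \leq 1/(2LT)$. Every initial score is at most $\zeta$. By (\ref{eq:update}), an update raises a score by at most $\zeta + \ln(V/W)$. For $h \in B$, at most one of $Y_t^0$ and $Y_t^h$ is nonzero. Using $\frac{1}{1+x} \leq 1 - x + x^2$ for $x \geq 0$, we get
\[ \ln(V/W)\ \leq\ V/W - 1\ \leq\ \sum_{h \in B} q(h)\bigP{\eta Y_t^0 - \eta Y_t^h + \eta^2(Y_t^h)^2}. \]
By Lemma~\ref{lem:moments}, the $\E_t$-expectation of the right side is at most
\[ \eta \sum_{h \in B} q(h)\,(\pi_t^{j-1} - \xi_t^h) \cdot \ell_t + \frac{2\eta^2LK'}{\rho}. \]
By the definition of $\pi_t^j$, the first term sums over the live trials to $\eta L(\pi_t^{j-1} - \pi_t^j) \cdot \ell_t$. There are at most $L$ live trials in each round and fewer than $2T$ trials in all. Summing over $t$ and using $(2T + LT)\zeta \leq 1$ gives the claim.
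\end{proof}

The third lemma shows that a score never falls far, and that a trial containing $\hstar$ keeps up with the estimated lead of $\hstar$ over level $j-1$. This lead is
\[ G(t)\ :=\ \sum_{r=1}^t \bigP{\ln(1+\eta Y_r^0) - \eta\ell_r^\star}. \]
The sequence $G$ is $\mG$-measurable, and it rises by at most $\ln(3T) \leq H$ per round.

\begin{Lem} \label{lem:scores}
For all $I$, $\gamma$ and $b_I \leq s \leq t \leq T$, we have $Z_{I,\gamma}(t) \geq \max\{0,\ Z_{I,\gamma}(s) - H\}$. Moreover, there is an event $\mE \in \mG$ of probability at least $1 - 1/T$ on which, for all such $I$, $s$ and $t$,
\[ Z_{I,\gstar}(t)\ \geq\ G(t) - G(s) - H. \]
\end{Lem}
\begin{proof}
Since $v(0) = w(0)$, the weight $w(0)$ never decreases. So $W \geq 1$ and $V \geq 1$ at all times. By (\ref{eq:update}) and the initial values, we always have $w(0) \geq \delta W/2$, and $w(h) \geq \delta$ for every $h$. The first claim follows because $\ln(2/\delta) \leq H$.

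In the virtual trial $(I,\gstar)$, following the weight of $\hstar$ from round $s$ to round $t$ gives
\[ Z_{I,\gstar}(t)\ \geq\ \ln\delta + \sum_{r=s+1}^t \bigP{\ln(1+\eta Y_r^0) - \ln(1+\eta Y_r^\hstar)}. \]
By Lemma~\ref{lem:moments}, $\E \prod_{r=s+1}^t (1+\eta Y_r^\hstar) \leq \exp(\eta\sum_{r=s+1}^t \ell_r^\star)$. By Markov's inequality, the product exceeds $2T^4$ times this bound with probability at most $1/(2T^4)$. There are at most $2T^3$ triples $(I,s,t)$ with $s < t$. Let $\mE$ be the event that this happens for none of them. The claim follows from the definition of $H$.
\end{proof}

\subsection{Analysis of the tournament}

We now show that the final scores account for a fair share of $G(T)$. As in \citep{PZ,PR}, we ask whether the best expert would survive if it were sampled at a given time. A tournament has only one winner, and this fact bounds the number of times at which it would.

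\begin{Lem} \label{lem:tournament}
$\E[G(T)] \leq 3D\,\E[\Phi] + 10HR$.
\end{Lem}
\begin{proof}
Condition on $\mG$ and suppose that $\mE$ holds. The indices $\gamma_I$ of level $j$ are still independent and uniform.

Let $F(t) := \min_{t \leq s \leq T} G(s)$. This function is nondecreasing. Give round $t$ the \emph{mass} $F(t) - F(t-1)$. If this mass is positive then $F(t-1) = G(t-1)$, so every round has mass at most $H$. The total mass is $F(T) - F(0) \geq G(T)$. We claim that
\begin{equation} \label{eq:ladder}
Z_{I,\gstar}(t)\ \geq\ F(t) - F(b_I) - H \qquad \text{for all $I$ and all $t \geq b_I$.}
\end{equation}
If $F(t) = F(b_I)$, this holds because scores are nonnegative. Otherwise $F(b_I) = G(s)$ for some $b_I \leq s < t$, and (\ref{eq:ladder}) follows from Lemma~\ref{lem:scores} and $G(t) \geq F(t)$.

For dyadic intervals $I \subseteq I'$, define the \emph{rivals} of $I$ at $I'$ as follows. If $I' = I$, they are the champions of the children of $I$. Otherwise they are $\tau_{I'}$ and the champion of the child of $I'$ that does not contain $I$. Neither the rivals nor their scores after round $e_{I'}$ depend on $\gamma_I$.

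Call $I$ \emph{heavy} if its mass is at least $3H$. Call a heavy interval $I$ \emph{blocked at $I'$} if, after round $e_{I'}$, one of its rivals at $I'$ has score at least $F(e_{I'}) - F(b_I) - H$. Call a heavy interval \emph{safe} if it is not blocked at any $I' \supseteq I$.

\emph{There are few safe intervals.} Suppose that $I$ is safe and $\gamma_I = \gstar$. By (\ref{eq:ladder}) and induction up the tree, $\tau_I$ wins every contest and becomes the champion of the root. This can be true of at most one $I$. Whether $I$ is safe does not depend on $\gamma_I$. So the number $n_{\rm safe}$ of safe intervals satisfies
\begin{equation} \label{eq:safe}
\E[n_{\rm safe} \mid \mG]\ =\ R\sum_I \Pr[I \text{ is safe and } \gamma_I = \gstar \mid \mG]\ \leq\ R.
\end{equation}

\emph{Blocked intervals are paid for by scores.} Fix an interval $I'$ at which some interval is blocked. Among the intervals blocked there, let $I$ be one with the smallest $b_I$. Their union has mass at most $\mu := F(e_{I'}) - F(b_I)$, and $\mu \geq 3H$ since $I$ is heavy. Some contestant at $I'$ has score at least $\mu - H$. By Lemma~\ref{lem:scores}, its final score is at least $\mu - 2H \geq \mu/3$. Final scores are nonnegative, and each trial enters at most $D$ contests. Hence the union of all blocked intervals has mass at most $3D\Phi$.

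If the root is not heavy, then $G(T) < 3H$. Suppose it is heavy. No single round is heavy, so each round lies in a non-heavy child of the smallest heavy interval containing it. That interval is either blocked or safe. The non-heavy children of a safe interval have total mass at most $6H$. In both cases,
\[ G(T)\ \leq\ 3D\Phi + 6Hn_{\rm safe} + 3H. \]
Outside $\mE$ we use $G(T) \leq HT$, which contributes at most $H$ to the expectation. With (\ref{eq:safe}), this gives $\E[G(T)] \leq 3D\,\E[\Phi] + 6HR + 4H$.
\end{proof}

\subsection{Analysis of the levels} \label{sec:levels}

\begin{Thm} \label{thm:upper}
For any $1 \leq M \leq N$, the algorithm uses $O(M\log^5(NT))$ bits, consults at most $M$ experts per round, and has expected regret
\[ O\bigP{\sqrt{\frac{\min\{K,M\}N}{M}T}\ \log^3(NT)}. \]
\end{Thm}
\begin{proof}
There are at most $JL = O(D^4)$ live trials. Each stores a group index and at most $M+1$ weights. By Lemma~\ref{lem:moments} and (\ref{eq:update}), every weight lies between $\delta$ and $(6T)^{T+1}$. Its exponent and its significant bits therefore fit in $O(\log(NT))$ bits. This proves the memory bound.

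From $\ln(1+x) \geq x - x^2/2$ for $x \geq 0$ and Lemma~\ref{lem:moments}, at level $j$ we have
\[ \E[G(T)]\ \geq\ \eta_j\Reg_{j-1} - \eta_j^2T/\rho_j. \]
Combine this with Lemmas~\ref{lem:tournament} and~\ref{lem:paid}, and multiply by $c/\eta_j$. Since $3DLc = 1$, we obtain
\begin{align*}
\Reg_j\ &\leq\ (1-c)\Reg_{j-1} + \frac{(2LK'+c)\eta_jT}{\rho_j} + \frac{c(3D+10HR)}{\eta_j} \\
&\leq\ (1-c)\Reg_{j-1} + \frac{5DK'\eta_jT}{\rho_j} + \frac{3HR}{D^2\eta_j} && \text{(since $D \leq H$)} \\
&=\ (1-c)\Reg_{j-1} + \frac{\Gamma}{\sqrt{\rho_j}}, && \text{where } \Gamma := 8\sqrt{HRK'T/D}.
\end{align*}
We have $\Reg_0 \leq T$, $\rho_{j-1} = (1-c)\rho_j$ and $\sqrt{1-c} \leq 1 - c/2$. Induction on $j$ then gives
\[ \Reg_j\ \leq\ \psi_j\ :=\ (1-c)^jT + \frac{2\Gamma}{c\sqrt{\rho_j}}. \]
Note that $\psi_{j-1} \leq 2\psi_j$. Also $\rho_j \leq 2c(1-c)^{J-j}$, which implies $\rho_j(1-c)^jT \leq 2c$ and $\sum_{j=1}^J \sqrt{\rho_j} \leq 3/\sqrt{c}$. The expected regret of the algorithm is therefore
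\[ \sum_{j=1}^J \rho_j\frac{\Reg_{j-1}+\Reg_j}{2}\ \leq\ 2\sum_{j=1}^J \rho_j\psi_j\ \leq\ 4cJ + \frac{12\Gamma}{c^{3/2}}\ =\ O\bigP{D^{5/2}\sqrt{HRK'T}}. \]
The theorem follows from $R \leq 2N/M$.
\end{proof}

\section{Lower Bound}

We use Kale's instance~\citep{Kale}, with the mean losses shifted by a constant. The advice is random, and one hidden expert is slightly better than the others. A pull tests only the experts that recommended the pulled arm, which is about a $1/K$ fraction of them.

The difficulty is that our learner sees all the advice. After one round its $S$ bits can name many experts that were all just tested, so counting information round by round does not produce a factor of $K$. We instead cut time into blocks and examine the memory only between blocks, as in \citep{DS}. The bound for one block, Lemma~\ref{lem:block}, is in the spirit of the bounds on the information in a short message in \citep{Shamir,BHO,ACST}. It must also handle arms that are chosen adaptively inside the block.

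\begin{Thm} \label{thm:lower}
Let $1 \leq S \leq N/1000$. Every algorithm that uses $S$ bits has, on some fixed sequence of advice and losses, expected regret
\[ \Omega\bigP{\min\left\{\frac{T}{\log K\log N},\ \sqrt{\frac{\min\{K, \frac{S}{\log K\log N}\}\,N}{S\log K}\,T}\right\}}. \]
\end{Thm}
\begin{proof}
Set $\kappa := \ln(2K)$, $\lambda := 64\ln(2N)$, and
\[ \beta := \frac{1}{320}\min\left\{\frac{K}{\lambda\kappa}, \frac{S}{\lambda^2\kappa^2}\right\}, \qquad n := \left\lfloor \frac{\lambda N}{6000S} \right\rfloor, \qquad \eps := \min\left\{\sqrt{\frac{\beta n}{2T}},\ \frac{1}{26\lambda\kappa}\right\}. \]
Since $S \leq N/1000$, we have $n \geq \lambda N/(12000S) \geq 1$. Split the rounds into at most $n$ consecutive blocks, each of length at most $m := \lceil T/n \rceil$. Since $\beta \geq 1/(320\lambda^2\kappa^2)$, we have $\eps^2 \leq \beta/2$. Hence
\begin{equation} \label{eq:length}
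m\eps^2\ \leq\ T\eps^2/n + \eps^2\ \leq\ \beta.
\end{equation}

In each round $t$, each expert $h$ recommends an independent uniformly random arm $x_t(h)$. Given the advice, the losses are independent and take values in $\{0,1\}$. Under $\bP_h$, the loss of arm $a$ has mean $\frac12 - \eps(\ind[x_t(h)=a] - \frac1K)$. Under $\bP_0$, every loss has mean $\frac12$. We write $\E_0$ for expectation under $\bP_0$. Under $\bP_h$, the expected regret is at least $\eps\sum_t \bP_h[A_t \neq x_t(h)]$. We bound the average of this quantity over $h$. For that purpose we may fix the random choices of the algorithm and treat it as deterministic.

Let $\sigma_t := 1 - 2\ell_t(A_t)$. Under $\bP_0$ this is a uniform sign, independent of $x_t$ and of the past. The likelihood ratio of $\bP_h$ to $\bP_0$ for the observation $(x_t,\sigma_t)$, given the past, is
\begin{equation} \label{eq:ratio}
1 + 2\eps\sigma_t\bigP{\ind[x_t(h)=A_t] - \tfrac1K}.
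\end{equation}
At the start of each block set $\Lambda^h := 1$ for every $h$. Multiply $\Lambda^h$ by (\ref{eq:ratio}) after each round, until $|\Lambda^h - 1| \geq \frac14$ for the first time. From then on $h$ is \emph{frozen}, and $\Lambda^h$ stays constant for the rest of the block. Since $\eps \leq \frac1{10}$, we always have $|\Lambda^h - 1| \leq \frac12$.

At the end of the block, let $f(h)$ be the sign of $\Lambda^h - 1$ if $h$ is frozen, and $0$ otherwise. The \emph{summary} $\Sigma$ of the block consists of the memory state at its end and the vector $f$. For a given block and a given memory state at its start, define
\[ g_h(y)\ :=\ \E_0[\Lambda^h - 1 \mid \Sigma = y], \]
where $\Lambda^h$ is the value at the end of the block. Then $|g_h| \leq \frac12$, and $\E_0[g_h(\Sigma)] = 0$ because $\Lambda^h$ is a martingale. Since the summary records $f(h)$,
\begin{equation} \label{eq:flag}
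\ind[f(h) \neq 0]\ \leq\ 16\,g_h(\Sigma)^2.
\end{equation}
Let $\Delta_h$ be the sum over all blocks of $\E_0[g_h(\Sigma)^2]$, where the expectation now includes the starting state. Lemma~\ref{lem:block} below shows that each block contributes at most $6S/\lambda$ to $\sum_h \Delta_h$. Thus
\begin{equation} \label{eq:average}
\frac1N\sum_h \Delta_h\ \leq\ \frac{6Sn}{\lambda N}\ \leq\ \frac{1}{1000}.
\end{equation}
Lemma~\ref{lem:transfer} below shows that for all $h$ and $t$,
\[ \bP_h[A_t = x_t(h)]\ \leq\ \tfrac32\,\bP_0[A_t = x_t(h)] + 2\sqrt{\Delta_h} + 16\Delta_h. \]

The number of experts recommending a given arm has mean $N/K$ and variance at most $N/K$. The expected largest of these $K$ numbers is therefore at most $N/K + \sqrt{N}$. So the average over $h$ of $\bP_0[A_t = x_t(h)]$ is at most $\frac12 + N^{-1/2}$. Using $N \geq 1000$, (\ref{eq:average}) and Jensen's inequality,
\[ \frac1N\sum_h \bP_h[A_t = x_t(h)]\ \leq\ \frac34 + \frac{3.5}{\sqrt{1000}} + \frac{16}{1000}\ <\ \frac{9}{10}. \]
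For a uniformly random $h$, the expected regret under $\bP_h$ is thus at least $\eps T/10$. This remains true after averaging over the algorithm's random choices, so it holds for some fixed sequence of advice and losses. Finally,
\[ \beta n\ =\ \Omega\bigP{\frac{\min\{K, S/(\lambda\kappa)\}\,N}{S\kappa}}, \]
so $\eps T/10$ has the stated order.
\end{proof}

The first of the remaining lemmas is a balls-into-bins estimate in which the balls have signed weights. Its second case is needed only for Theorem~\ref{thm:short}.

\begin{Lem} \label{lem:balls}
Let $u \in [-1,1]^N$, and let $x(1), \ldots, x(N)$ be uniformly distributed arms. Define
\[ U_a := \sum_h u_h\bigP{\ind[x(h)=a] - \tfrac1K}, \qquad U^* := \max_a |U_a|, \qquad \theta := \sqrt{\kappa\|u\|^2/K + \kappa^2}. \]
Then $\E\cosh(\nu U^*) \leq \exp(10\nu^2\theta^2)$ in each of the following cases:
\begin{enumerate}
\item[(i)] the $x(h)$ are independent and $0 \leq \nu \leq 1/\kappa$;
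\item[(ii)] the $x(h)$ are $2\lceil\kappa\rceil$-wise independent and $0 \leq \nu \leq 1/N$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Since $e^z \leq 1 + z + z^2$ for $|z| \leq 1$, we have $\E e^{\pm\alpha U_a} \leq \exp(\alpha^2\|u\|^2/K)$ for $0 \leq \alpha \leq 1$. Therefore
\begin{equation} \label{eq:mgf}
\sum_a \E e^{\alpha|U_a|}\ \leq\ \exp\bigP{\kappa + \alpha^2\|u\|^2/K}.
\end{equation}
As $\kappa > 1$, Jensen's inequality and (\ref{eq:mgf}) give, for every $\nu \in [0,1/\kappa]$,
\begin{equation} \label{eq:max}
\E e^{\nu U^*}\ \leq\ \bigP{\E e^{\kappa\nu U^*}}^{1/\kappa}\ \leq\ \exp(1 + \nu^2\theta^2).
\end{equation}
This proves the claim when $\nu\theta \geq 1$. When $\nu\theta < 1$, the power series of $\cosh$ gives
\[ \cosh(\nu U^*) - 1\ \leq\ \nu^2\theta^2\bigP{\cosh(U^*/\theta) - 1}\ \leq\ \nu^2\theta^2e^{U^*/\theta}. \]
Applying (\ref{eq:max}) at $1/\theta \leq 1/\kappa$ shows that the right side has mean at most $e^2\nu^2\theta^2$.

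(ii) Let $k := 2\lceil\kappa\rceil$, so that $2\kappa \leq k \leq 4\kappa$. The moment $\E U_a^k$ is the same as under full independence. Take $\alpha := \kappa/\theta \leq 1$, and note that $\alpha^2\|u\|^2/K \leq \kappa$. The inequality $z^k \leq (k/(e\alpha))^ke^{\alpha|z|}$ and (\ref{eq:mgf}) yield
\[ \sum_a \E U_a^k\ \leq\ (k/\alpha)^ke^{2\kappa-k}\ \leq\ (4\theta)^k. \]
Hence $\E[(U^*)^2] \leq 16\theta^2$. Now $\nu U^* \leq 1$, and $\cosh z \leq 1 + 0.55z^2$ for $|z| \leq 1$. So $\E\cosh(\nu U^*) \leq 1 + 9\nu^2\theta^2$.
\end{proof}

\begin{Lem} \label{lem:block}
For every block and every memory state at its start, the vector $g = (g_h)_h$ satisfies $\E_0\|g(\Sigma)\|^2 \leq 6S/\lambda$.
\end{Lem}
\begin{proof}
All expectations in this proof are conditional on the starting state. Fix a possible summary $y$, so that $g(y)$ is a fixed vector. We follow the quantity
\[ X_y\ :=\ \sum_h g_h(y)(\Lambda^h - 1) \]
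through the block, without conditioning on $\Sigma = y$. It starts at $0$.

Before round $t$, put $u_h := g_h(y)\Lambda^h$ if $h$ is not frozen, and $u_h := 0$ otherwise. The vector $u$ is determined by the past, and $|u_h| \leq \frac54|g_h(y)|$. In particular $|u_h| \leq 1$ and $\|u\|^2 \leq 2\|g(y)\|^2$. In round $t$, the quantity $X_y$ changes by $2\eps\sigma_tU_{A_t}$, in the notation of Lemma~\ref{lem:balls}. However the arm is chosen, $|U_{A_t}| \leq U^*$. Average first over $\sigma_t$ and then over the advice. Lemma~\ref{lem:balls} with $\nu = 2\lambda\eps \leq 1/\kappa$ gives
\[ \E_0\big[e^{2\lambda\eps\sigma_tU_{A_t}} \,\big|\, \text{past}\big]\ \leq\ \exp\bigP{40\lambda^2\eps^2\bigP{2\kappa\|g(y)\|^2/K + \kappa^2}}. \]
We multiply these bounds over the rounds of the block. By (\ref{eq:length}) and the definition of $\beta$, the final value of $X_y$ satisfies
\begin{equation} \label{eq:fixed-summary}
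\E_0\exp\bigP{\lambda X_y - \tfrac{\lambda}{4}\|g(y)\|^2 - S}\ \leq\ 1.
\end{equation}

Give $y$ the weight $\omega(y) := e^{-1}2^{-S}(2N)^{-|f|}$, where $|f|$ is the number of frozen experts recorded in $y$. The weights sum to at most $e^{-1}(1+1/N)^N \leq 1$. By (\ref{eq:flag}),
\[ -\ln\omega(y)\ \leq\ 2S + 16\ln(2N)\|g(y)\|^2\ =\ 2S + \tfrac{\lambda}{4}\|g(y)\|^2. \]
Multiply (\ref{eq:fixed-summary}) by $\omega(y)$ and sum over $y$. Inside the expectation, keep only the term $y = \Sigma$. This gives
\[ \E_0\exp\bigP{\lambda X_\Sigma - \tfrac{\lambda}{2}\|g(\Sigma)\|^2 - 3S}\ \leq\ 1. \]
By Jensen's inequality the exponent has nonpositive mean. By the definition of $g$, we have $\E_0[X_\Sigma] = \E_0\|g(\Sigma)\|^2$. Hence $\frac{\lambda}{2}\E_0\|g(\Sigma)\|^2 \leq 3S$.
\end{proof}

\begin{Lem} \label{lem:transfer}
For all $h$ and $t$, $\bP_h[A_t = x_t(h)] \leq \frac32\bP_0[A_t = x_t(h)] + 2\sqrt{\Delta_h} + 16\Delta_h$.
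\end{Lem}
\begin{proof}
Let $\bQ_h$ be the law of the observations in the following process. In rounds that begin with $h$ frozen, the loss is drawn as under $\bP_0$. In all other rounds it is drawn as under $\bP_h$. Under both $\bQ_h$ and $\bP_0$, the law of a block given the past depends only on its starting state. The density of the first law with respect to the second is the final value of $\Lambda^h$. The corresponding density for the summary is thus $1 + g_h(\Sigma)$.

For $z \geq -\frac12$ we have $-\ln(1+z) \leq -z + z^2$. By the chain rule, the laws of the whole sequence of summaries satisfy
\[ \text{KL}\big(\bP_0(\text{summaries})\ \|\ \bQ_h(\text{summaries})\big)\ =\ \sum_{\text{blocks}} \E_0[-\ln(1+g_h(\Sigma))]\ \leq\ \Delta_h. \]
By Pinsker's inequality, their total variation distance is at most $\sqrt{\Delta_h/2}$.

Let $\mathcal{F}$ be the event that $h$ is frozen in some block. It is determined by the summaries, and $\bP_0[\mathcal{F}] \leq 16\Delta_h$ by (\ref{eq:flag}). Hence
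\[ \bQ_h[\mathcal{F}]\ \leq\ 16\Delta_h + \sqrt{\Delta_h/2}. \]
Let $\mathcal{A}$ be the event $A_t = x_t(h)$. Condition on the starting state of the block containing $t$. Since $\Lambda^h \leq \frac32$, the conditional probability of $\mathcal{A}$ under $\bQ_h$ is at most $\frac32$ times its conditional probability under $\bP_0$. The latter is a $[0,1]$-valued function of the summaries. Hence
\[ \bQ_h[\mathcal{A}]\ \leq\ \tfrac32\bigP{\bP_0[\mathcal{A}] + \sqrt{\Delta_h/2}}. \]
Finally, $\bP_h$ and $\bQ_h$ give the same probability to every sequence of observations outside $\mathcal{F}$. Therefore $\bP_h[\mathcal{A}] \leq \bQ_h[\mathcal{A}] + \bQ_h[\mathcal{F}]$, and the lemma follows.
\end{proof}

Putting the two theorems together gives the tradeoff announced in the introduction.

\begin{Cor}
There is a constant $C$ such that, whenever $C\log^5(NT) \leq S \leq N$, the minimax expected regret of algorithms that use $S$ bits is given by (\ref{eq:rate}).
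\end{Cor}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $M = \lfloor S/(C\log^5(NT)) \rfloor$. For $S \leq N/1000$, the lower bound is Theorem~\ref{thm:lower}.

For larger $S$, put $k := \min\{K,N\}$, so that $\min\{K,S\}N/S \leq 1000k$. Every algorithm for the $k$-armed bandit has worst-case expected regret at least $\frac{1}{20}\min\{T,\sqrt{kT}\}$~\citep[Theorem 5.1]{ACFS}. That problem embeds in ours: take constant experts whose recommendations are exactly the first $k$ arms, and give any other arms loss $1$.
\end{proof}

In the instance above, one round's advice takes $N\log_2K$ bits to write down, so the learner cannot store even a single example. Our last result shows that at long horizons the same bound holds when examples are short.

Let $K$ be a power of two, and let $\mathbb{F}$ be the smallest field of characteristic two with at least $\max\{K,N\}$ elements. Identify the experts with distinct elements of $\mathbb{F}$. A \emph{context} is a polynomial $\phi$ over $\mathbb{F}$ of degree less than $2\lceil\ln(2K)\rceil$, so it has $O(\log K\log(NK))$ bits. On context $\phi$, expert $h$ recommends the arm named by the first $\log_2K$ bits of $\phi(h)$.

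\begin{Thm} \label{thm:short}
If $T \geq N^3\ln(2N)$, then Theorem~\ref{thm:lower} holds for this fixed class of experts, even when the learner knows the class and is shown the context in each round.
\end{Thm}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:lower} with independent uniformly random contexts, including the context in each observation. Within a round the advice is uniform and $2\lceil\kappa\rceil$-wise independent.

Independence between experts was used in two places. The variance of the number of experts recommending an arm needs only pairwise independence. In Lemma~\ref{lem:block} we can use case (ii) of Lemma~\ref{lem:balls}, provided that $2\lambda\eps \leq 1/N$. This holds because $\beta n \leq N/(10^6\lambda)$ and $T \geq \lambda N^3/64$, so that
\[ \eps^2\ \leq\ \frac{\beta n}{2T}\ \leq\ \frac{1}{4\lambda^2N^2}. \]
\end{proof}

\end{document}
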